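\documentclass[11pt]{article}
\usepackage{fullpage,times,parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{pro}{Proposition}[section]
\newtheorem{thm}[pro]{Theorem}
\newtheorem{lem}[pro]{Lemma}
\theoremstyle{definition}
\newtheorem{exa}[pro]{Example}
\newtheorem{mydef}[pro]{Definition}
\newenvironment{msg}{\begin{quote}\itshape}{\end{quote}}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\cube}{\{\pm1\}^d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}

\title{Bridges without Counting:\\ Diffusion Generative Models on Domains with a Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

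\begin{document}
\maketitle

\begin{abstract}
Diffusion bridges guarantee that a generative model outputs points of a prescribed domain $\Omega$. Their drift is a Gaussian integral over $\Omega$, which on a combinatorial domain is a counting problem. We show that nearest-point projection can replace this integral on every compact domain, and we determine the price in likelihood. The variational cost of a point equals, within a factor of eight, the local statistical dimension of $\Omega$ around it, integrated over scales. For $\Omega\subseteq\cube$ with at most $N$ elements, $O(\log d)$ calls to a linear optimization solver give a sampler under which every point has negative log-likelihood $O(\log N\cdot\log(ed/\log N))$. We prove a matching lower bound for all $d^C\le N\le2^d$. It holds for every generative model that uses $N^c$ solver calls and $N^c$ training samples, whatever its architecture or running time. On homogeneous domains, such as permutations, the extra logarithm disappears.
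\end{abstract}

\section{Introduction}

Many kinds of data satisfy hard constraints. A ranking is a permutation, a pairing is a matching in a graph, and a low-rank matrix lies on an algebraic variety. \citet{liu2022} proposed a general way to build such constraints into a diffusion model. One first constructs an \emph{$\Omega$-bridge}, a process that ends in the domain $\Omega$ almost surely. One then adds a bounded neural network to its drift. The output is valid for all values of the parameters, and training only has to move mass within $\Omega$.

This approach requires the mean of a Gaussian distribution restricted to $\Omega$. On a product space, the mean reduces to one-dimensional integrals. On the perfect matchings of a bipartite graph, it is a ratio of permanents. Finding the \emph{nearest point} of $\Omega$ is often much easier: it is a maximum weight matching in this example, and a singular value decomposition for low-rank matrices. Several later methods therefore steer a diffusion by projections or distance penalties \citep{christopher2024,naderiparizi2025,rochman2026}. Validity alone is a weak guarantee, however, since a sampler that always returns the same feasible point is valid. The original bridge also gives each of the $N$ points of a binary domain probability $1/N$. How much of this guarantee can be kept if one can optimize over $\Omega$ but cannot count?

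We answer this question up to absolute constants. There are two main contributions.

1) We construct a \emph{projection bridge} for every compact $\Omega\subset\R^d$ and characterize its variational cost at every point by the local geometry of $\Omega$. No convexity, smoothness or product structure is assumed. For $\Omega\subseteq\cube$ with $|\Omega|\le N$, a discretization with $O(\log d)$ projections gives every $x\in\Omega$ probability at least
\begin{equation}\label{eq:rate}
N^{-O(\log(ed/\log N))}.
\end{equation}
We also bound the error of the trained model in KL divergence, for every data distribution on such a domain.

2) We prove that the exponent in \eqref{eq:rate} is optimal among all generative models that access $\Omega$ through projections and data (Theorem~\ref{thm:main}). In the worst case, an untrained diffusion with logarithmically many steps is within a constant factor of the best learner that has $N^c$ samples, $N^c$ projections and unlimited computation.

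\section{Learning Diffusion Models on a Domain}

\paragraph{Bridges}
We use the framework of \citet{liu2022} with terminal time $1$, unit noise and $Z_0=0$. The domain $\Omega\subset\R^d$ is nonempty and compact. Throughout, $|\cdot|$ is the Euclidean norm, $B(x,r)$ is a closed ball, $g\sim\mathcal N(0,I_d)$, and logarithms are natural.

For $x\in\Omega$, let $\Q^x$ be the law of the Brownian bridge
\[
\d Z_t=\frac{x-Z_t}{1-t}\,\d t+\d W_t,\qquad Z_0=0 .
\]
We write $s=t/(1-t)$ for the signal-to-noise ratio. Under $\Q^x$, the variable $Z_t/t$ has the law of $x+g/\sqrt s$. For a data distribution $\pi$ on $\Omega$, the mixture $\Q^\pi=\int\Q^x\pi(\d x)$ is a Markov diffusion with drift $(\E[Z_1\mid Z_t]-Z_t)/(1-t)$.

A model $\P^f$ has drift $\eta+f$. The base drift $\eta$ depends only on $\Omega$, and the correction $f$ is learned by minimizing $\KL(\Q^\pi\|\P^f)$. The model is an $\Omega$-bridge if $\P^f(Z_1\in\Omega)=1$.

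\paragraph{The Cost of a Bridge}
We measure the base bridge $\P^0$ by its \emph{cost}
\[
\ell(x)=\KL(\Q^x\|\P^0),
\]
which is the negative evidence lower bound of $x$ before training. We write $\ell_t(x)$ for the same divergence on the interval $[0,t]$. If $\Omega$ is finite, data processing and the chain rule give
\begin{equation}\label{eq:elbo}
\P^0(Z_1=x)\ge e^{-\ell(x)},\qquad
\KL(\Q^\pi\|\P^0)=\E_{X\sim\pi}[\ell(X)]-H(\pi),
\end{equation}
where $H$ is the Shannon entropy. By Girsanov's theorem, the second quantity equals $\frac12\E_{\Q^\pi}\int_0^1|f^*|^2\d t$, where $f^*$ is the correction that fits $\pi$ exactly. So the cost controls both the coverage of the untrained model and the size of the correction to be learned. Summing the first inequality over $x$ shows that every bridge has $\max_x\ell(x)\ge\log|\Omega|$.

\paragraph{Counting and Projection}
For $\Omega\subseteq\cube$, the bridge of \citet{liu2022} is $\Q^\pi$ with $\pi$ uniform. It has the optimal cost $\log|\Omega|$, and its drift is
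\begin{equation}\label{eq:doob}
\frac1{1-t}\left(\frac{\sum_{x\in\Omega}x\,e^{\ip xz/(1-t)}}{\sum_{x\in\Omega}e^{\ip xz/(1-t)}}-z\right).
\end{equation}
We will use only the map $\proj(y)=\arg\min_{x\in\Omega}|x-y|$, with ties broken lexicographically. On a subset of $\cube$ this is linear optimization, $\proj(y)=\arg\max_{x\in\Omega}\ip xy$.

\section{Building Bridges by Projection}

We define the bridge in Section~\ref{sec:construct}, compute its cost in Sections~\ref{sec:local}--\ref{sec:domains}, and state its optimality in Section~\ref{sec:optimal}. All proofs are in the Appendix.

\subsection{Bridge Construction: Projection}\label{sec:construct}

The ratio in \eqref{eq:doob} is the posterior mean of the end point. We replace it by the maximum likelihood estimate $\proj(Z_t/t)$. From now on, $\P^f$ is the law of
\begin{equation}\label{eq:bridge}
\d Z_t=\left(\frac{\proj(Z_t/t)-Z_t}{1-t}+f(Z_t,t)\right)\d t+\d W_t,\qquad Z_0=0,
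\end{equation}
and $\ell$ is the cost of this bridge. The drift is discontinuous unless $\Omega$ is convex.

\begin{pro}\label{pro:valid}
For every compact $\Omega$ and bounded Borel $f$, equation \eqref{eq:bridge} has a weak solution on $[0,1)$ that is unique in law. Almost surely, $Z_1=\lim_{t\uparrow1}Z_t$ exists and belongs to $\Omega$. Moreover, for $x\in\Omega$ and $t\in[1/2,1)$,
\[
\P^0\left(|Z_1-x|\le30\sqrt{d(1-t)}\right)\ge\tfrac14e^{-2\ell_t(x)}>0 .
\]
\end{pro}

\subsection{Bridge Cost: Local Dimension}\label{sec:local}

For $x\in\Omega$ and $r,\sigma>0$, define
\[
G_x(r)=\max_{z\in\Omega\cap B(x,r)}\ip g{z-x},\qquad
\Phi_x(\sigma)=\max_{z\in\Omega}\Big\{\ip g{z-x}-\frac\sigma2|z-x|^2\Big\}.
\]
We call $D(x,r)=\E[G_x(r)^2]/r^2$ the \emph{local dimension} of $\Omega$ at $x$ and scale $r$. It equals $m$ if $\Omega$ agrees with an $m$-dimensional affine space in $B(x,r)$. If $\Omega$ agrees there with a convex cone with apex $x$, it is the statistical dimension of \citet{amelunxen2014}.

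\begin{pro}\label{pro:local}
For every compact $\Omega$ and $x\in\Omega$, we have, with values in $[0,\infty]$,
\begin{equation}\label{eq:exact}
\ell(x)=2\int_0^\infty\E[\Phi_x(\sigma)]\,\d\sigma,
\qquad
\int_0^\infty D(x,r)\frac{\d r}r\le\ell(x)\le8\int_0^\infty D(x,r)\frac{\d r}r .
\end{equation}
For $0<t<1$ and $s=t/(1-t)$,
\begin{equation}\label{eq:trunc}
\ell_t(x)\le\frac12+8\int_{1/\sqrt s}^\infty D(x,r)\frac{\d r}r .
\end{equation}
\end{pro}

\begin{msg}
The projection bridge pays the local dimension of the domain once per scale.
\end{msg}

\subsection{Bridge Cost: Discrete and Continuous Domains}\label{sec:domains}

Let $\Delta$ be the diameter of $\Omega$. We call a finite domain \emph{homogeneous} if, for each $r$, the number $|\Omega\cap B(x,r)|$ is the same for all $x\in\Omega$. Every orbit of a finite group of isometries is homogeneous.

\begin{pro}\label{pro:domains}
There is an absolute constant $C$ such that the following hold for every $x\in\Omega$, whenever $\Omega$ has at least two points.
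\begin{enumerate}
\item[(a)] If $\Omega\subseteq\cube$ and $|\Omega|=N$, then $\ell(x)\le4\log N\cdot\log(ed/\log N)$.
\item[(b)] If $\Omega$ is finite with minimum distance $\delta$, then $\ell(x)\le C\log|\Omega|\cdot\log(e\Delta/\delta)$.
\item[(c)] If $\Omega$ is finite and homogeneous, then $\ell(x)\le C\log|\Omega|$.
\item[(d)] If every ball of the metric space $\Omega$ is covered by at most $e^m$ balls of half its radius, then $\ell_t(x)\le\frac12+Cm\log(e+s\Delta^2)$.
\end{enumerate}
\end{pro}

The same drift gives all four bounds, and it uses no knowledge of $N$, $\delta$ or $m$.

\begin{exa}
Part (a) applies to the perfect matchings of any graph and to the common bases of two matroids. In both cases $\proj$ is computable in polynomial time. Part (c) applies to permutation matrices, where an assignment solver gives a cost within a constant factor of \eqref{eq:doob}.

For $p\times q$ matrices of rank at most $k$ and Frobenius norm at most $1$, differences have rank at most $2k$. Hence $D(x,r)\le2k\,\E\|g\|_{\rm op}^2$, and \eqref{eq:trunc} gives $\ell_t(x)=O(k(p+q)\log(e+s))$.
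\end{exa}

\begin{exa}\label{exa:one}
A single projection is not enough. Let $\Omega$ consist of $x\in\cube$ and its $d$ neighbors. Then $\proj(y)=x$ only if $x$ is the maximizer of $\ip\cdot y$ over the whole cube. For any law of $y$ chosen in advance, this has probability at most $2^{-d}$ for some $x$. The bridge gives $x$ probability at least $e^{-O(\log^2d)}$.
\end{exa}

\subsection{Optimality among All Generative Models}\label{sec:optimal}

One might hope to remove the extra logarithm in Proposition~\ref{pro:domains}(a) by averaging projections, changing the noise, running a Markov chain, or training on data. The next definition covers all of these.

\begin{mydef}
An \emph{$(n,q)$-learner} is a randomized procedure with unlimited computation that knows $d$ and an upper bound $N$ on $|\Omega|$. It receives $n$ i.i.d.\ samples from $\pi$ and returns a sampler, whose output law we denote by $\hat P$. Its only other access to $\Omega$ is through calls to $\proj$ at adaptively chosen points of $\R^d$. Training and one run of the sampler together make at most $q$ calls. The output need not belong to $\Omega$.
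\end{mydef}

One call can test membership in $\Omega$, or optimize with any set of coordinates fixed.

\begin{thm}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $d\ge2$ and $d^C\le N\le2^d$, and put $\Lambda=\log(ed/\log N)$.
\begin{enumerate}
\item[(a)] There is a $(0,O(\log d))$-learner whose output always belongs to $\Omega$ and such that, for every $\Omega\subseteq\cube$ with $|\Omega|\le N$ and every $x\in\Omega$,
\[
-\log\hat P(x)\le16\,\Lambda\log N+2 .
\]
\item[(b)] For every $(n,q)$-learner with $n,q\le N^c$, there are $\Omega\subseteq\cube$ with $|\Omega|\le N$ and a distribution $\pi$ on $\Omega$ such that
\[
\E[-\log\hat P(X)]\ge c\,\Lambda\log N .
\]
The expectation is over training and an independent test point $X\sim\pi$.
\end{enumerate}
\end{thm}

Domains of size below $d^C$ can be listed with polynomially many calls, by branching on coordinates. The assumption on $N$ excludes only this easy case.

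\begin{msg}
In the worst case, replacing counting by optimization multiplies the best achievable negative log-likelihood by $\Theta(\log(ed/\log N))$.
\end{msg}

The hard domain is built from about $\Lambda$ nested random subcubes. Each contains $N^{\Theta(1)}$ decoys, which beat the deeper points on almost every linear objective. We show that one call descends $m$ levels with probability at most $N^{-\Omega(m)}$. The main difficulty is to prove this for every weight vector, including those whose entries have very different magnitudes.

\section{Practical Algorithms and Error Analysis}

In this section $\Omega\subseteq\cube$. We discretize the variable $Y=Z_t/(1-t)$ on the grid $s_0=0$, $s_j=s_1\gamma^{j-1}$ for $1\le j\le K$, where $\gamma>1$. Write $\epsilon_j=s_{j+1}-s_j$. The training loss is
\begin{equation}\label{eq:loss}
\cL(f)=\frac12\sum_{j=0}^{K-1}\epsilon_j\,\E\,|X-p_j-f_j(Y_j)|^2,
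\qquad X\sim\pi,\quad Y_j=s_jX+\sqrt{s_j}\,g,
\end{equation}
where $p_0=0$ and $p_j=\proj(Y_j/s_j)$ for $j\ge1$. Its minimizer is $f_j^*(Y_j)=\E[X\mid Y_j]-p_j$. The projections in \eqref{eq:loss} do not depend on $f$, so no gradient passes through the solver.

\begin{algorithm}[h]
\caption{Learning and sampling with the projection bridge}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: a solver $\proj$, a grid $(s_j)$, and possibly data.
\STATE 1) Fit $f$ to the empirical version of \eqref{eq:loss}. Without data, set $f=0$.
\STATE 2) Set $Y_0=p_0=0$. For $j=0,\dots,K-1$, draw a fresh $g_j\sim\mathcal N(0,I_d)$ and set
\[
Y_{j+1}=Y_j+\epsilon_j\big(p_j+f_j(Y_j)\big)+\sqrt{\epsilon_j}\,g_j,\qquad p_{j+1}=\proj(Y_{j+1}/s_{j+1}).
\]
\STATE 3) Return $p_K\in\Omega$. We denote its law by $\hat P^f$.
\end{algorithmic}
\end{algorithm}

\begin{pro}\label{pro:disc}
Let $\alpha\in(0,1/2]$, $s_1=\alpha/d$ and $s_K\ge2\log(d/\alpha)$.
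\begin{enumerate}
\item[(a)] If $\alpha=1/2$ and $\gamma=2$, then $-\log\hat P^0(x)\le4\ell(x)+2$ for every $x\in\Omega$.
\item[(b)] For every $\pi$ on $\Omega$ and every $f$,
\[
(1-\alpha)\,\KL(\pi\|\hat P^f)\le\cL(f)-\cL(f^*)+(\gamma-1)H(\pi)+\frac\alpha2+H_2(\alpha),
\]
where $H_2$ is the binary entropy. The ideal correction satisfies
\[
\frac12\sum_j\epsilon_j\,\E|f_j^*(Y_j)|^2\le\frac\alpha2+\gamma\,\E_\pi[\ell(X)].
\]
\end{enumerate}
\end{pro}

Part (a) needs $K=O(\log d)$ calls. Together with Proposition~\ref{pro:domains}(a), it proves Theorem~\ref{thm:main}(a), because $k\log(ed/k)$ is increasing on $(0,d]$. By part (b), for $\varepsilon\le1/2$, the discretization error is $O(\varepsilon)$ with $K=O((1+H(\pi)/\varepsilon)\log(d/\varepsilon))$ steps.

The construction extends to nonuniform base measures. It then needs a solver for the mode of a distribution under an external field, and no normalizing constant.

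\begin{pro}\label{pro:map}
Let $\nu$ be any distribution on $\cube$. Run Algorithm~\ref{alg} with $f=0$, $s_1=1/(2d)$, $\gamma=2$, and
\[
p_j=\arg\max_z\,\{\ip{Y_j}z+2\log\nu(z)\},\qquad j\ge1 .
\]
Every $x$ with $2\log(e/\nu(x))\le s_K$ is returned with probability at least $e^{-2}\nu(x)^{8K}$.
\end{pro}

If $\log(1/\nu)$ is polynomially bounded on the support of $\nu$, then $O(\log d)$ calls give every state probability at least $e^{-2}\nu(x)^{O(\log d)}$. Theorem~\ref{thm:main}(b), with $\nu$ uniform on $\Omega$ and $\log N=\sqrt d$, shows that this exponent has the optimal order for methods making polynomially many calls.

\section{Related Works}

The notion of an $\Omega$-bridge, the drift \eqref{eq:doob} and the learned correction come from \citet{liu2022}. Their error analysis assumes $\Omega=\R^d$ and a Lipschitz optimal drift. \citet{wu2022} verify the bridge property by Lyapunov functions, and our proof of Proposition~\ref{pro:valid} follows that idea. The closest construction to \eqref{eq:bridge} is the manual bridge of \citet{naderiparizi2025}, which adds a distance gradient with a diverging coefficient. \citet{christopher2024} and \citet{rochman2026} insert projections into a trained sampler. We know of no likelihood guarantee for these methods on general domains.

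Exact counting is \#P-hard already for bipartite perfect matchings \citep{valiant1979}, although approximation is possible there \citep{jsv2004}. Perturb-and-MAP methods sample by optimizing a random objective \citep{papandreou2011,hazan2012}. Their exact one-shot form perturbs each state separately, and Example~\ref{exa:one} shows what can go wrong with one linear perturbation. \citet{barvinok2007} estimate cardinalities from random linear objectives. Hashing methods \citep{ermon2013} need a stronger solver that handles parity constraints. Boosting describes a point of $\Omega$ by $O(\log N\log d)$ of its coordinates \citep{freund1995}, which gives a code length $O(\log N\log^2d)$. Geometric refinement of a residual also appears in quantized compressed sensing \citep{baraniuk2017}. \citet{hazan2016} prove lower bounds for online learning with optimization oracles. To our knowledge, Theorem~\ref{thm:main} is the first tight bound on the likelihood achievable by linear optimization.

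Our upper bounds draw on classical statistics. The bridge is a plug-in predictor in the sense of \citet{dawid1984}. The relation between least squares and localized Gaussian width is developed by \citet{chatterjee2014}, and \citet{zadik2026} expresses the Gaussian width as an integrated estimation error, an identity closely related to the first formula in \eqref{eq:exact}. \citet{mourtada2023} characterizes the optimal Gaussian code without restrictions on access to the set. Proposition~\ref{pro:map} uses the penalized likelihood argument of \citet{barron1991}, and the discretization step in Proposition~\ref{pro:disc}(b) follows \citet{reeves2025}. In the lower bound, the block argument for Rademacher sums is due to \citet{ms1990}.

\section{Conclusion and Limitations}

A projection is enough to build a diffusion bridge to any compact domain. On binary domains, the resulting likelihood has the best worst-case order available to any method with the same access. Several questions remain. The constants in Theorem~\ref{thm:main} are far apart, and the lower bound exceeds $\log N$ only when $d/\log N$ is extremely large. That bound treats the solver as a black box, so it does not exclude better bridges for a particular known domain. We assume exact projections, which are intractable for some domains. Finally, we do not bound the excess training loss of a neural network, and we report no experiments.

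\appendix
\section{Appendix}

We repeatedly use the following consequence of data processing. For probability measures $P,Q$ and an event $A$ with $Q(A)\ge1/2$,
\begin{equation}\label{eq:fano}
-\log P(A)\le2\,\KL(Q\|P)+2\log2 .
\end{equation}

\subsection{The Bridge Property (Proposition~\ref{pro:valid})}

\begin{proof}
Put $Y_s=Z_t/(1-t)$. Since $\d s=\d t/(1-t)^2$, equation \eqref{eq:bridge} becomes
\begin{equation}\label{eq:Y}
\d Y_s=\big(\proj(Y_s/s)+(1-t)f\big)\,\d s+\d\tilde W_s,\qquad Y_0=0,
\end{equation}
for a Brownian motion $\tilde W$. The drift is bounded and Borel. Girsanov's theorem gives existence and uniqueness in law, and $Y_s$ has a density and all moments for $s>0$. Under $\Q^x$ we have $Y_s=sx+\tilde W_s$, so
\begin{equation}\label{eq:risk}
\ell_t(x)=\frac12\int_0^s\rho_x(s')\,\d s'<\infty,\qquad
\rho_x(s):=\E\,|\proj(x+g/\sqrt s)-x|^2 .
\end{equation}

For $t\ge1/2$, the process $U_t=Z_t/t$ satisfies
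\begin{equation}\label{eq:U}
\d U_t=\frac{\proj(U_t)-U_t}{t(1-t)}\,\d t+\frac{f\,\d t+\d W_t}t .
\end{equation}
Let $\varphi(u)=|u-\proj(u)|^2$. The function $\varphi(u)-|u|^2$ is a minimum of affine functions, so it is concave. Hence the mollifications of $\varphi$ have Laplacian at most $2d$. Their gradients have uniformly linear growth and converge almost everywhere to $2(u-\proj(u))$.

Apply It\^o's formula to the mollifications and take expectations. We may pass to the limit because $U_t$ has a density. With $a(t)=\E\varphi(U_t)$ and $F=\sup|f|$, we obtain, in integrated form on every closed subinterval of $[1/2,1)$,
\[
a'\le-\frac{2a}{1-t}+4F\sqrt a+4d\le-\frac{3a}{2(1-t)}+4(d+F^2).
\]
By comparison, for $1/2\le t_0\le t<1$,
\begin{equation}\label{eq:lyap}
a(t)\le(1-t)\max\Big\{8(d+F^2),\ \frac{a(t_0)}{1-t_0}\Big\}.
\end{equation}
The expected norm of the drift in \eqref{eq:U} is therefore $O((1-t)^{-1/2})$, which is integrable. So $U_t$ and $Z_t$ converge almost surely to the same limit. By \eqref{eq:lyap} and Fatou's lemma, this limit belongs to $\Omega$.

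For the last claim, let $\Q'$ follow $\Q^x$ until time $t_0$ and follow \eqref{eq:bridge} with $f=0$ afterwards. Then $\KL(\Q'\|\P^0)=\ell_{t_0}(x)$. Under $\Q'$ we have $a(t_0)\le\E|U_{t_0}-x|^2\le2d(1-t_0)$, and so $a(t)\le8d(1-t)$. Integrating \eqref{eq:U} gives
\[
\E_{\Q'}|Z_1-x|\le(\sqrt2+4\sqrt8+2)\sqrt{d(1-t_0)}\le15\sqrt{d(1-t_0)} .
\]
Markov's inequality and \eqref{eq:fano} complete the proof.
\end{proof}

\subsection{Cost and Local Dimension (Proposition~\ref{pro:local})}

\begin{proof}
Paths are continuous on $[0,1]$, so $\ell(x)=\lim_{t\uparrow1}\ell_t(x)$. Fix $x$ and $g$, drop the subscript $x$, and put $R(\sigma)=|\proj(x+g/\sigma)-x|$. By \eqref{eq:risk},
\begin{equation}\label{eq:R}
\ell_t(x)=\E\int_0^{\sqrt s}\sigma R(\sigma)^2\,\d\sigma .
\end{equation}
The point $\proj(x+g/\sigma)$ attains the maximum that defines $\Phi(\sigma)$. Thus $-R(\sigma)^2/2$ is a subgradient of the convex function $\Phi$. In particular, $R$ and $\rho_x$ are nonincreasing. Since $0\le\Phi(\sigma)\le|g|^2/(2\sigma)$, we have $\Phi(\sigma)=\frac12\int_\sigma^\infty R^2$. Integrating in $\sigma$ proves the identity in \eqref{eq:exact}.

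Let $\tau(r)=\sup\{\sigma:R(\sigma)>r\}$, with $\sup\emptyset=0$. Tonelli's theorem gives, for $\delta\ge0$,
\begin{equation}\label{eq:layer}
\int_0^\infty\sigma\,(R(\sigma)^2-\delta^2)_+\,\d\sigma=\int_\delta^\infty r\,\tau(r)^2\,\d r,
\qquad
\Phi(\sigma)=\int_0^\infty u\,(\tau(u)-\sigma)_+\,\d u .
\end{equation}

\emph{Upper bounds.} Suppose $R=R(\sigma)>r$. Since $\Phi(\sigma)\ge0$, we have $\sigma R^2/2\le G(R)$. As $G$ is nonnegative and nondecreasing,
\[
\sigma^2\le\frac{4G(R)^2}{R^4}\le16\int_r^\infty\frac{G(u)^2}{u^5}\,\d u .
\]
The same bound holds for $\tau(r)^2$. Hence $\int_\delta^\infty r\tau(r)^2\d r\le8\int_\delta^\infty G(u)^2u^{-3}\d u$. By \eqref{eq:R} and \eqref{eq:layer},
\[
\ell_t(x)\le\frac{s\delta^2}2+8\int_\delta^\infty D(x,r)\frac{\d r}r .
\]
Take $\delta=1/\sqrt s$ for \eqref{eq:trunc}, and $\delta=0$ for \eqref{eq:exact}.

\emph{Lower bound.} We have $G(r)\le\Phi(\sigma)+\sigma r^2/2$ for every $\sigma>0$. Letting $\sigma\downarrow\tau(r)$ and using \eqref{eq:layer} gives $G(r)\le\int_0^ru\,\tau(u)\,\d u$. Hardy's inequality states that $\int_0^\infty(v^{-1}\int_0^v\psi)^2\d v\le4\int_0^\infty\psi^2$. In the variable $v=r^2/2$, it yields
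\[
\int_0^\infty\frac{G(r)^2}{r^3}\,\d r\le\int_0^\infty r\,\tau(r)^2\,\d r .
\]
Taking expectations completes the proof.
\end{proof}

\subsection{Costs of Particular Domains (Proposition~\ref{pro:domains})}

\begin{proof}
(a) Let $k=\log N$ and $\Lambda=\log(ed/k)$. Since $k\le d\log2$, we have $\Lambda>1.3$. The usual bound on a Gaussian maximum gives $\E\Phi_x(\sigma)\le\sqrt{2dk}$. For $\beta>0$, Jensen's inequality gives
\[
\E\Phi_x(\sigma)\le\frac1\beta\log\sum_{z\in\Omega}e^{-\beta(\sigma-\beta)|z-x|^2/2}.
\]
First take $\beta=\sigma$. Then take $\beta=\sigma/2$ and extend the sum to the whole cube. We obtain
\[
\E\Phi_x(\sigma)\le\min\Big\{\sqrt{2dk},\ \frac k\sigma,\ \frac{2d}\sigma e^{-\sigma^2/2}\Big\}.
\]
Use these bounds in order on the three intervals separated by $\sqrt{k/(2d)}$ and $\sqrt{2\Lambda}$. By \eqref{eq:exact},
\[
\ell(x)\le2k+k\log\frac{4\Lambda d}k+\frac{2k}{e\Lambda}\le k(\Lambda+\log\Lambda+3.2)\le4k\Lambda .
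\]

For the other parts, let $r'$ be the largest distance from $x$ to a point of $\Omega\cap B(x,r)$. Then $\E G_x(r)\ge r'/\sqrt{2\pi}$, and the Gaussian Poincar\'e inequality gives $\mathrm{Var}\,G_x(r)\le r'^2$. Therefore
\begin{equation}\label{eq:width}
D(x,r)\le\frac{8\,\omega(r)^2}{r^2},\qquad \omega(r):=\sup_{y\in\Omega}\E G_y(r).
\end{equation}
Also, $G_x$ is constant on $[\Delta,\infty)$, so $\int_\Delta^\infty D(x,r)\,\d r/r=D(x,\Delta)/2$.

(b) We have $D(x,r)=0$ for $r<\delta$, and $D(x,r)\le16\log|\Omega|$ by \eqref{eq:width}. Apply \eqref{eq:exact}.

(c) and (d). Let $M(r)$ be the least integer such that each set $\Omega\cap B(y,r)$ with $y\in\Omega$ is covered by $M(r)$ balls of radius $r/2$ centered in $\Omega$. On each piece of such a cover, the maximum of $\ip g{z-y}$ is an $r$-Lipschitz function of $g$ with mean at most $\omega(r/2)$. Gaussian concentration gives
\[
\omega(r)\le\omega(r/2)+r\sqrt{2\log M(r)} .
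\]
For $j\in\mathbb Z$, put $a_j=2^{-j}\omega(2^j)\le\sqrt d$ and $b_j=\sqrt{2\log M(2^j)}$. Iterating gives $a_j\le\sum_{i\ge0}2^{-i}b_{j-i}$. Hence $\|a\|_2\le2\|b\|_2$ and $\|a\|_\infty\le2\|b\|_\infty$. By \eqref{eq:width}, $D(x,r)\le32a_j^2$ for $2^{j-1}<r\le2^j$.

In case (d) this gives $D(x,r)\le256m$, and we apply \eqref{eq:trunc}. In case (c), let $V(r)=|\Omega\cap B(x,r)|$. A maximal packing shows that $M(r)\le V(2r)/V(r/4)$. By telescoping, $\sum_j\log M(2^j)\le3\log|\Omega|$, and we apply \eqref{eq:exact}.
\end{proof}

\subsection{The Lower Bound (Theorem~\ref{thm:main}(b))}

Set
\[
b=2^{16},\qquad\lambda=1/b,\qquad h=\lfloor\tfrac16\log N\rfloor,\qquad J=\lceil e^{4h}\rceil .
\]
Choose $C$ so large that $N\ge d^C$ implies $\lambda h\ge2$ and $e^h\ge d^3$. Choose $c\le\lambda/7$, so that $n,q\le e^{\lambda h}$. Let $L\ge0$ be the largest integer with $hb^L\le d$.

\paragraph{Decoys}
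Let $S\subseteq\{1,\dots,d\}$ with $|S|\ge h$, and let $w\in\R^S$ have nonzero entries. Let $a$ be the $h$-th largest of the numbers $|w_i|$. Define the clipped vector and its normalization by
\[
v(w)_i=\mathrm{sign}(w_i)\min\{|w_i|,a\},\qquad u(w)=\frac{v(w)}{|v(w)|}.
\]
Every entry of the unit vector $u(w)$ has square at most $1/h$. The next lemma says that a point can beat the decoys only if it is correlated with this flat vector.

\begin{lem}\label{lem:decoy}
There is a set $A_S\subseteq\{\pm1\}^S$ with $|A_S|\le J$ such that, for every $w\in\R^S$ with nonzero entries and every $z\in\{\pm1\}^S$,
\[
\ip wz\ge\max_{y\in A_S}\ip wy\quad\Longrightarrow\quad\ip{u(w)}z\ge\frac{\sqrt h}2 .
\]
This remains true after multiplying $A_S$ coordinatewise by any sign vector.
\end{lem}

\begin{proof}
At most $2^{d^2+1}$ subsets of $\{\pm1\}^S$ are cut out by affine halfspaces \citep{cover1965}. A halfspace of uniform measure at least $(3/64)^h$ misses $J$ independent uniform points with probability at most $\exp(-e^{0.9h})<2^{-d^2-1}$. So some set $A_S$ of at most $J$ points meets all these halfspaces. Sign changes preserve this property.

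Fix $w$ and write $v=v(w)$. Set aside $h$ coordinates with the largest $|w_i|$. Sort the others by decreasing magnitude and assign them cyclically to $h$ blocks. Let $\beta_1,\dots,\beta_h$ be the Euclidean norms of $v$ on these blocks. Their squares differ by at most $a^2$, so for every $r$,
\begin{equation}\label{eq:blocks}
\frac{|v|^2}h=a^2+\frac1h\sum_{r'}\beta_{r'}^2\le2a^2+\beta_r^2\le4\Big(a+\frac{\beta_r}2\Big)^2 .
\end{equation}
A Rademacher sum of variance $\beta^2$ has fourth moment at most $3\beta^4$. By the Paley--Zygmund inequality and symmetry, it is at least $\beta/2$ with probability at least $3/32$.

Thus, with probability at least $2^{-h}(3/32)^h$, a uniform $y$ matches the signs of $w$ on the $h$ coordinates set aside and gains at least $\beta_r/2$ on each block $r$. The vector $w-v$ is supported on those $h$ coordinates. By \eqref{eq:blocks}, such a $y$ satisfies
\[
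\ip wy\ge T:=\|w-v\|_1+\frac{\sqrt h}2|v| .
\]
Hence $A_S$ contains a point of value at least $T$. If $\ip wz\ge T$, then $\ip vz\ge T-\|w-v\|_1=\sqrt h\,|v|/2$.
\end{proof}

\paragraph{A random chain of subcubes}
We construct subcubes $Q_0\supset\dots\supset Q_L$ of $\cube$. The set $S_l$ of free coordinates of $Q_l$ has size $hb^{L-l}$. The subcube $Q_0$ is fixed arbitrarily. Given $Q_l$, split $S_l$ into consecutive groups of size $b$. Keep one uniformly chosen coordinate of each group free, and fix the others to uniform signs. This defines $Q_{l+1}$.

For $l<L$, let $C_l\subseteq Q_l$ be the set whose restriction to $S_l$ is $A_{S_l}$ multiplied by a uniform sign vector. Let $C_L=\{x^*\}$, where the \emph{target} $x^*$ is uniform in $Q_L$. All these choices use independent randomness. Let $\cF_l$ be the $\sigma$-field generated by $Q_0,C_0,\dots,Q_l,C_l$.

For $j<i\le L$, let $E_{j,i}(w)$ be the event that some $z\in C_i$ satisfies
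\[
\ip wz\ge\ip wy\qquad\text{for all }y\in C_j\cup\dots\cup C_{i-1}.
\]

\begin{lem}\label{lem:jump}
If $w\in\R^d$ is $\cF_j$-measurable and has nonzero entries, then $E_{j,i}(w)\in\cF_i$ and
\[
\Pr\big(E_{j,i}(w)\mid\cF_j\big)\le e^{-6\lambda h(i-j)} .
\]
\end{lem}

\begin{proof}
Measurability is immediate. Let $v_l$ and $u_l$ be the vectors $v(w|_{S_l})$ and $u(w|_{S_l})$, extended by zero. For $j\le l<i$, define
\[
\theta_l=\big|u_l|_{S_{l+1}}\big|\le1,\qquad
\xi_l=\frac1{\sqrt h}\sum_{r\in S_l\setminus S_{l+1}}u_{l,r}\,z_r,\qquad
\kappa_l=\theta_l^2+\xi_l^2 .
\]
Here $z$ is any point of $Q_{l+1}$; the value of $\xi_l$ does not depend on the choice.

\emph{Step 1: a recursion.} Suppose $z\in C_i$ witnesses the event, and put $X_l=\ip{u_l}z/\sqrt h$. The point $z$ agrees with all points of $C_l$ outside $S_l$. Lemma~\ref{lem:decoy} therefore gives $X_l\ge1/2$ for $j\le l<i$.

The clipping level can only decrease from $S_l$ to $S_{l+1}$. So $|v_{l+1}|\le\theta_l|v_l|$. On $S_{l+1}$, the difference $v_l-v_{l+1}$ has at most $h$ nonzero entries, each no larger in magnitude than the corresponding entry of $v_l$. Its $\ell_1$ norm there is at most $\sqrt h\,\theta_l|v_l|$. Splitting $\ip{v_l}z$ into these parts gives
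\begin{equation}\label{eq:rec}
X_l\le\xi_l+\theta_l+\theta_l\,(X_{l+1})_+ .
\end{equation}

If $\kappa_l\le2^{-10}$, then $\theta_l$ and $|\xi_l|$ are at most $1/32$. In this case \eqref{eq:rec} gives $(X_{l+1})_+\ge32X_l-2\ge X_l+13$. If $\kappa_l>2^{-10}$, then \eqref{eq:rec} gives $(X_{l+1})_+\ge X_l-1-|\xi_l|$, and we have $14+|\xi_l|\le2^{14}\kappa_l$. In both cases,
\[
(X_{l+1})_+\ge X_l+13-2^{14}\kappa_l .
\]
Let $m=i-j$ and $X^*=\max_{y\in C_i}\ip{u_i}y_+/\sqrt h$. Summing over $l$ and multiplying by $\lambda h$, we find that $E_{j,i}(w)$ implies
\begin{equation}\label{eq:potential}
\lambda hX^*+\frac h4\sum_{l=j}^{i-1}\kappa_l\ge13\lambda hm .
\end{equation}

\emph{Step 2: exponential moments.} Given $\cF_l$ and $S_{l+1}$, the variable $\sqrt h\,\xi_l$ is a Rademacher sum of variance at most $1$. Hence the conditional mean of $e^{h\xi_l^2/4}$ is at most $\sqrt2$. The groups are sampled independently and $hu_{l,r}^2\le1$, so
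\[
\E\big[e^{h\theta_l^2/4}\mid\cF_l\big]
=\prod_{\text{groups }\Gamma}\Big(\frac1b\sum_{r\in\Gamma}e^{hu_{l,r}^2/4}\Big)
\le\prod_\Gamma\Big(1+\frac{\lambda h}2\sum_{r\in\Gamma}u_{l,r}^2\Big)\le e^{\lambda h/2}.
\]
Since $\lambda h\ge2$, these bounds give $\E[e^{h\kappa_l/4}\mid\cF_l]\le e^{2\lambda h}$.

Given $\cF_{i-1}$ and $Q_i$, the set $C_i$ consists of at most $J$ points, each uniform in $Q_i$. The conditional mean of $e^{hX^*}$ is thus at most $1+Je^{h/2}\le e^{5h}$. By Jensen's inequality, that of $e^{\lambda hX^*}$ is at most $e^{5\lambda h}$.

Each $\kappa_l$ is determined by $\cF_l$ and $Q_{l+1}$, so we may take these conditional expectations successively, starting from the deepest level. Markov's inequality bounds the conditional probability of \eqref{eq:potential} by $e^{\lambda h(5+2m-13m)}\le e^{-6\lambda hm}$.
\end{proof}

\begin{lem}\label{lem:adaptive}
Fix $\Omega'\subseteq\cube$ and a deterministic algorithm that makes at most $q$ calls. Run it on $\Omega'\cup C_0\cup\dots\cup C_L$. It outputs $x^*$ with probability at most $e^{-4\lambda h\max\{L,1\}}$.
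\end{lem}

\begin{proof}[Proof for $L\ge1$]
This is the only case in which we use the lemma; throughout its statement we assume $L\ge1$. Append one call at the output of the algorithm. If the output is $x^*$, this call returns $x^*$. Replace each query $w$ by a small perturbation with nonzero entries that orders the whole cube as $w$ does with lexicographic tie-breaking. The perturbation depends only on $w$, and it changes no answer.

Let $\Omega_j=\Omega'\cup C_0\cup\dots\cup C_j$. Let $w_{j,t}$ be the $t$-th query made when the algorithm is run on $\Omega_j$, or the all-ones vector if there is no such query. This vector is $\cF_j$-measurable.

In the actual run, define the level of an answer $y$ as the largest $l$ with $y\in C_l$, or $0$ if there is none. While all answers have level at most $j$, they belong to $\Omega_j$, and the run coincides with the run on $\Omega_j$. Hence, if the first answer of level greater than $j$ comes at call $t$ and has level $i$, then $E_{j,i}(w_{j,t})$ occurs.

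If the output is $x^*$, level $L$ is reached. There are then record levels $0=j_0<\dots<j_r=L$ and call numbers $t_1,\dots,t_r\le q+1$ such that all the events $E_{j_{a-1},j_a}(w_{j_{a-1},t_a})$ occur. For fixed levels and call numbers, Lemma~\ref{lem:jump} and successive conditioning bound the probability of their intersection by $e^{-6\lambda hL}$. There are at most $(2(q+1))^L\le e^{2\lambda hL}$ choices. A union bound completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $M=\lceil e^h\rceil$. First suppose $L\ge1$. Let $\Omega$ be the union of the sets $C_l$ over $M$ independent chains, with targets $x_1^*,\dots,x_M^*$. Then $|\Omega|\le M(LJ+1)\le e^{6h}\le N$. Let $\pi$ be the law of $x_I^*$ for a uniform index $I$.

Generate the training samples from indices $I_1,\dots,I_n$, and the test point $X$ from an index $I$. The event $\mathcal U=\{I\notin\{I_1,\dots,I_n\}\}$ has probability at least $1-n/M\ge1/2$. On $\mathcal U$, condition on the indices, on all chains except chain $I$, and on the random bits used in training and in one run of the sampler. What remains is a deterministic algorithm as in Lemma~\ref{lem:adaptive}. Hence $\E[\hat P(X)\mid\mathcal U]\le e^{-4\lambda hL}$. Since $-\log\hat P\ge0$, Jensen's inequality gives
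\[
\E[-\log\hat P(X)]\ge2\lambda hL\ge\lambda h(L+1)\ge\frac{\lambda h\log(d/h)}{\log b}\ge\frac{\lambda}{7\log b}\,\Lambda\log N .
\]
This expectation includes the random choice of $(\Omega,\pi)$, so some fixed choice satisfies the bound.

If $L=0$, then $\Lambda\le\log(d/h)<\log b$. Let $\pi$ be uniform on any $M$ points of the cube. Gibbs' inequality gives $\E[-\log\hat P(X)]\ge\log M\ge\Lambda\log N/(7\log b)$. In both cases, $c=\lambda/(7\log b)$ suffices.
\end{proof}

\subsection{Error Analysis (Propositions~\ref{pro:disc} and~\ref{pro:map})}

Let $Q^x$ be the law of $(s_jx+\tilde W_{s_j})_{j\le K}$, and let $Q^\pi$ be its mixture over $x\sim\pi$. Let $P^f$ be the law of $(Y_j)_{j\le K}$ in Algorithm~\ref{alg}. Under $Q^x$ and $P^f$ the transitions are Gaussian with the same covariance, so
\begin{equation}\label{eq:chain}
\KL(Q^x\|P^f)=\frac12\sum_{j=0}^{K-1}\epsilon_j\,\E_{Q^x}|x-p_j-f_j(Y_j)|^2 .
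\end{equation}
For $j\ge1$ we have $\epsilon_j=\gamma(s_j-s_j/\gamma)$. Hence every nonincreasing function $\psi\ge0$ satisfies
\begin{equation}\label{eq:riemann}
\sum_{j=1}^{K-1}\epsilon_j\psi(s_j)\le\gamma\int_0^{s_K}\psi(s)\,\d s .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{pro:disc}]
Under $Q^x$, the signs of $Y_K$ all agree with $x$ with probability at least $1-de^{-s_K/2}\ge1-\alpha$. In that case $p_K=x$. Applying \eqref{eq:riemann} to $\rho_x$ in \eqref{eq:chain} gives
\begin{equation}\label{eq:base}
\KL(Q^x\|P^0)\le\frac\alpha2+\gamma\,\ell(x).
\end{equation}
Part (a) now follows from \eqref{eq:fano}. The last claim of (b) follows from \eqref{eq:base}, because $\frac12\sum_j\epsilon_j\E|f_j^*|^2=\cL(0)-\cL(f^*)\le\cL(0)$.

Let $\psi(s)$ be the minimum mean squared error of estimating $X\sim\pi$ from $sX+\sqrt s\,g$. It is nonincreasing and at most $d$. Under $Q^\pi$, the variable $Y_K$ is sufficient for $X$. The identity of \citet{guo2005} therefore states that the mutual information between $X$ and $(Y_j)_{j\le K}$ is $\mathcal I=\frac12\int_0^{s_K}\psi$. By \eqref{eq:riemann}, $\cL(f^*)\le\alpha/2+\gamma\mathcal I$. Since $\mathcal I\le H(\pi)$, equation \eqref{eq:chain} gives
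\[
\KL(Q^\pi\|P^f)=\cL(f)-\mathcal I\le\cL(f)-\cL(f^*)+\frac\alpha2+(\gamma-1)H(\pi).
\]
The law $\tilde\pi$ of $p_K$ under $Q^\pi$ dominates $(1-\alpha)\pi$. So $\tilde\pi=(1-\alpha)\pi+\alpha\pi'$ for some distribution $\pi'$. The mutual information between the mixture label and the sample is at most $H_2(\alpha)$, and hence
\[
(1-\alpha)\KL(\pi\|\hat P^f)+\alpha\KL(\pi'\|\hat P^f)\le\KL(\tilde\pi\|\hat P^f)+H_2(\alpha).
\]
Finally, $\KL(\tilde\pi\|\hat P^f)\le\KL(Q^\pi\|P^f)$ by data processing.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:map}]
Let $k=\log(1/\nu(x))$ and $Y=sx+\sqrt s\,g$. Let $p$ maximize $\ip Yz+2\log\nu(z)$. All points of the cube have the same norm, so $\ip Y{p-x}=\sqrt s\ip g{p-x}-s|p-x|^2/2$. Comparing $p$ with $x$ gives
\[
e^{s|p-x|^2/8}\le\sum_z\frac{\nu(z)}{\nu(x)}\exp\Big(\frac{\sqrt s}2\ip g{z-x}-\frac s8|z-x|^2\Big).
\]
The right side has mean $e^k$. Jensen's inequality gives $\E|p-x|^2\le8k/s$, and Markov's inequality gives $\Pr(p\ne x)\le e^{k-s/2}$.

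Since $\epsilon_j=s_j$ for $j\ge1$, formula \eqref{eq:chain} gives $\KL(Q^x\|P^0)\le1/4+4Kk$. Since $s_K\ge2k+2$, we have $Q^x(p_K=x)\ge1/2$. By \eqref{eq:fano}, the point $x$ is returned with probability at least $e^{-8Kk-2}$.
\end{proof}

\end{document}
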